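# Ariadne: Error Exponents and the Limits of Maximum Effort for Truth Discovery with Gaussian Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile crowd sensing (MCS) platforms combine noisy reports by *truth discovery*. The Theseus mechanism of Jin, Su and Nahrstedt supports this step by paying for maximum effort, guided by an error bound proportional to the sum of the workers' noise levels. We determine how far that bound can be improved when $S$ workers perform $M$ tasks with independent Gaussian noise, and the platform does not know which worker has which noise level. For every noise profile and accuracy target, we prove upper and lower bounds on the optimal error probability. They have the same closed form and differ only in a parameter that is polynomial in $S$.

For fixed $S$ and $M$, the bounds give exact exponents. If the sorted noise levels are $\sigma_1\le\dots\le\sigma_S$, and $k\le S/2$ of them are polynomially smaller than the target while the rest are at least the target, then the optimal error probability has order $\prod_{j=2}^k(\sigma_j/\sigma_{k+j})^M$. Additional effort from the workers in the denominator therefore *raises* the error probability of the best algorithm. We also give an algorithm that needs no knowledge of the noise levels, with a matching limit on such algorithms. Finally, we construct a four-worker game with nonnegative payments in which every maximum-effort equilibrium has an error probability larger, by an unbounded factor, than an equilibrium in which poor workers make no effort.

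## 1 Introduction

An MCS system obtains measurements from members of the public, whose devices and diligence vary widely. A truth discovery algorithm estimates the measured quantities without being told whom to trust. It treats agreement among workers as evidence of reliability.

Jin, Su and Nahrstedt [1] observed that this reliability is partly a strategic choice. If worker $s$ has noise level $\delta_s$, their Lemma 1 bounds the probability that the mean absolute error (MAE) reaches $\alpha$ by

$$\sqrt{2/\pi}\;\sum_s\delta_s/\alpha. \tag{1}$$

They take $\sum_s\delta_s$ as the objective of mechanism design. Their mechanism, Theseus, has an equilibrium in which every participant chooses the smallest noise level available to her.

Bound (1) holds for all weighted averages, so a well-chosen algorithm should do better. This raises two questions. What is the best bound that can replace (1)? Does that bound still recommend maximum effort?

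The answer to the second question is no. Take four workers and $\alpha=1$. With noise levels $(\varepsilon,\varepsilon,1,1)$, the optimal error probability is $\Theta(\varepsilon^M)$. If the two poor workers slacken to $\varepsilon^{-b}$, it falls to $\Theta(\varepsilon^{(1+b)M})$. Two poor workers occasionally agree by accident, and no algorithm can then tell their agreement from that of the accurate pair. Effort that leaves them poor makes this accident more likely.

Our contributions are as follows. All assume independent Gaussian noise, and all exponents are for fixed $S$ and $M$.

- **The optimal error probability.** We characterize it for every profile and every $\alpha$, up to a parameter of order $S^2$, when the noise levels are known but their owners are not (Theorem 1). This yields its exact exponent (Corollary 1).
- **Unknown noise levels.** An algorithm that knows only $\alpha$ achieves a product bound in place of (1) (Theorem 2). Its exponent is optimal when accurate workers are not a majority and the others have noise level $\alpha$. If some two workers have noise level $\alpha$ and none is noisier, improving on it requires doing worse on another profile (Theorem 3).
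- **Maximum effort can be suboptimal.** For a fixed set of participants, the optimal exponent is attained by maximum effort from those who can beat the target and minimum effort from the others (Corollary 2). An example with independent private types, nonnegative payments and costless minimum effort shows the same effect in equilibrium (Theorem 4).

## 2 Related Work

One line of work pays data sources for agreement with their peers. It includes peer prediction [2], the quadratic payments of Cai, Daskalakis and Papadimitriou [3], and Theseus. In [3] the designer knows each worker's variance at equilibrium. In [1] the variances depend on private types, which is the situation studied here. Iterative truth discovery algorithms include CRH [4], and Meir et al. [5] score workers by their proximity to others. For categorical labels, Gao, Lu and Zhou [6] find an exact error exponent, and Li and Liu [7] observe that poor workers can mislead the EM algorithm.

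The closest statistical work concerns a common mean with unknown variances [8–11]. Compton and Valiant [12] obtain the near-optimal error for $M=1$ given a bound on the noise of at least $C\log S$ workers, with failure probability $1/\mathrm{poly}(S)$. For $M=2$ they match, up to logarithmic factors, the known-variance error without the best worker. Diakonikolas et al. [13] treat nonspherical noise at constant confidence. Han, Shetty and Shkrob [14] give an instance-dependent Hellinger bound for $M=1$, which ceases to be informative once the logarithm of the inverse failure probability exceeds order $S$.

We borrow two ideas from this literature: accidental clusters of noisy reports obstruct estimation [8, 10], and tight clusters locate the mean [8, 9]. For $M=1$ and large $S$, these results already indicate that moderately noisy reports can be more harmful than very noisy ones. Our lower bound is a weighted form of Le Cam's two-point argument [15].

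To our knowledge, no earlier result determines the error probability as a function of the whole profile at arbitrarily high confidence, or identifies whose effort hurts and by what power. At constant confidence and large $S$, the results cited above are sharper than ours.

## 3 Preliminaries

### 3.1 System Overview

There are $S\ge2$ participating workers and $M\ge1$ tasks, with ground truth $\mu\in\mathbb R^M$. Worker $s$ reports

$$x^s=\mu+\delta_sZ_s,$$

where the $Z_s$ are independent standard Gaussian vectors. This is the noise model of [1], with independence across workers and tasks made explicit. We call $\boldsymbol\delta=(\delta_1,\dots,\delta_S)$ the *profile*, and write $\sigma_1\le\dots\le\sigma_S$ for its sorted entries. The Euclidean norm is $\|\cdot\|$, and $\log_+y=\max\{0,\log y\}$.

### 3.2 Truth Discovery

An *aggregator* $A$ is any measurable, possibly randomized, map from the reports to $\mathbb R^M$. Fix an accuracy target $\alpha>0$.

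**Definition 1 (Error Probability).** Let
$$\mathrm{err}_A(\boldsymbol\delta)=\sup_\mu\Pr\Big(\tfrac1M\|A(x)-\mu\|_1\ge\alpha\Big).$$
Let $\mathrm{err}^R_A(\boldsymbol\delta)\le\mathrm{err}_A(\boldsymbol\delta)$ be the same probability when $\mu$ is uniform on $[-R,R]^M$.

An MAE of at least $\alpha$ implies $\|A(x)-\mu\|\ge\alpha\sqrt M$. Our upper bounds control this larger event.

### 3.3 Game Theoretic Model

As in [1], worker $s$ has a private type $\underline\delta_s$, and the types are i.i.d. She either drops out or chooses $\delta_s\in[\underline\delta_s,\overline\delta_s]$. The left endpoint is *maximum effort* and the right endpoint is *minimum effort*. Her utility is her expected payment minus a cost that decreases in $\delta_s$. She drops out only if participation gives negative utility. In a Bayesian Nash equilibrium (BNE), every type responds optimally in expectation over the other types. The game is needed only in Section 7.

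### 3.4 Design Objectives

We seek bounds valid for all parameters, and bounds that are exact in the following limit.

**Definition 2 (Exponent).** A vector $a\in\mathbb R^S$ describes the profiles $\delta_s=\alpha\varepsilon^{a_s}$ as $\varepsilon\to0$, with $S,M,\alpha,a$ fixed. Write $a_{(1)}\ge\dots\ge a_{(S)}$ for its sorted entries. Worker $s$ is *accurate* if $a_s>0$ and *poor* otherwise. The *exponent* of $A$ at $a$ is
$$\liminf_{\varepsilon\to0}\frac{\log\mathrm{err}_A(\boldsymbol\delta)}{\log\varepsilon}.$$

A larger exponent means a smaller error probability.

## 4 Mathematical Formulation

The best possible replacement for (1) is

$$\mathcal E(\boldsymbol\sigma,\alpha)=\inf_A\ \max_{\boldsymbol\delta\text{ a permutation of }\boldsymbol\sigma}\mathrm{err}_A(\boldsymbol\delta).$$

The aggregator may depend on $\boldsymbol\sigma$ and $\alpha$. The truth discovery algorithms of [1] treat workers symmetrically, so each of them has error probability at least $\mathcal E$.

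All our lower bounds follow from one lemma. It compares two profiles in which different groups of workers are the reliable ones.

**Lemma 1.** Let $G,H$ be disjoint nonempty sets of workers, and let $K=|G|+|H|$. Suppose that profiles $\boldsymbol\delta,\boldsymbol\delta'$ and a number $\tau>0$ satisfy

$$\delta_s\le\tau\le\delta'_s\ \ (s\in G),\qquad \delta'_s\le\tau\le\delta_s\ \ (s\in H),\qquad \delta_s=\delta'_s\ge\tau\ \ (s\notin G\cup H).$$

Let $g$ minimize $\delta_s$ over $G$, and let $h$ minimize $\delta'_s$ over $H$. Put

$$q=\frac{\tau}{\delta_h}\prod_{s\in H\setminus\{h\}}\frac{\delta'_s}{\delta_s},\qquad q'=\frac{\tau}{\delta'_g}\prod_{s\in G\setminus\{g\}}\frac{\delta_s}{\delta'_s},\qquad \kappa=\frac{e^{-26-2S^2\alpha^2/\tau^2}}{(2S)^K}.$$

Then every aggregator $A$ and every $R\ge4\alpha+5\tau$ satisfy

$$\frac{\mathrm{err}^R_A(\boldsymbol\delta)}{q^M}+\frac{\mathrm{err}^R_A(\boldsymbol\delta')}{(q')^M}\ge\kappa^M.$$

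*Proof.* By conditioning on its random seed, we may assume that $A$ is deterministic. Put $W=2\alpha+5\tau/S\le R/2$ and $t=W/\tau$. Let $\Omega$ be the set of data such that, for every task $m$,

$$|x^g_m|\le\frac R2,\qquad x^h_m-x^g_m\in\Big[2\alpha+\frac{2\tau}S,\ 2\alpha+\frac{3\tau}S\Big],$$
$$|x^s_m-x^g_m|\le\frac{\delta_s}S\ \ (s\in G),\qquad |x^s_m-x^h_m|\le\frac{\delta'_s}S\ \ (s\in H).$$

For $x\in\Omega$, let $B$ be the cube with center $x^g$ and half-side $\delta_g/S$. Let $B'$ be the cube with center $x^h$ and half-side $\delta'_h/S$. In each coordinate, both cubes and all reports from $G\cup H$ lie in one interval of length $W$. In particular, both cubes lie in $[-R,R]^M$. They are also at least $2\alpha$ apart in every coordinate. Hence $A(x)$ has MAE at least $\alpha$ for every truth in $B$, or for every truth in $B'$.

Let $\varphi_\delta$ be the $N(0,\delta^2)$ density, and set

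$$w(x)=\prod_m\prod_{s\notin G\cup H}\varphi_{\delta_s}\big(|x^s_m-x^g_m|+W\big).$$

Take $\mu\in B$. In each coordinate, a worker $s\in G$ is within $2\delta_s/S$ of $\mu$, and a worker $s\in H$ is within $W\le t\delta_s$ of $\mu$. So the joint density of $(\mu,x)$ under $\boldsymbol\delta$, integrated over $\mu\in B$, is at least $\gamma w(x)$, where

$$\gamma=\left[\frac{\delta_g}{SR}\cdot\frac{(2\pi)^{-K/2}e^{-1-Kt^2/2}}{\prod_{s\in G\cup H}\delta_s}\right]^M.$$

Under $\boldsymbol\delta'$, the integral over $B'$ is likewise at least $\gamma'w(x)$, where $\gamma'$ is obtained by replacing $\boldsymbol\delta,g$ with $\boldsymbol\delta',h$. Splitting $\Omega$ according to the cube on which $A$ errs gives

$$\frac{\mathrm{err}^R_A(\boldsymbol\delta)}\gamma+\frac{\mathrm{err}^R_A(\boldsymbol\delta')}{\gamma'}\ge\int_\Omega w. \tag{2}$$

For $\delta\ge\tau$ and a standard normal variable $N$, Jensen's inequality gives

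$$\int_{\mathbb R}\varphi_\delta(|y|+W)\,dy\ge e^{-t^2/2}\,\mathbb E e^{-t|N|}\ge e^{-t-t^2/2}.$$

Therefore

$$\int_\Omega w\ge\left[\frac{R\tau}S\prod_{s\in G\setminus\{g\}}\frac{2\delta_s}S\prod_{s\in H\setminus\{h\}}\frac{2\delta'_s}S\;e^{-(S-K)(t+t^2/2)}\right]^M,$$

and so

$$\gamma\int_\Omega w\ge\left[\frac q4\Big(\frac{2}{S\sqrt{2\pi}}\Big)^Ke^{-1-S(t+t^2/2)}\right]^M.$$

With $z=S\alpha/\tau$ we have $St=2z+5$. Thus

$$S(t+t^2/2)\le2z+5+(2z+5)^2/4\le2z^2+23.5,$$

which gives $\gamma\int_\Omega w\ge(\kappa q)^M$. In the same way, $\gamma'\int_\Omega w\ge(\kappa q')^M$. Substituting these bounds into (2) proves the lemma. ∎

Roughly, $q^M$ is the probability that the workers in $H$, although noisy, produce the cluster they would have produced had they been reliable.

## 5 Proposed Aggregation Algorithm

Our aggregator, Ariadne, returns the report of one worker. It has a version for each state of the platform's knowledge, and both run in time polynomial in $S$ and $M$. Ties are broken arbitrarily.

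> **Algorithm 1: Ariadne**
>
> **Known profile** (input $\boldsymbol\sigma$).
> 1. For each $s$, sort the distances from $x^s$ to all reports as $0=d_{s,1}\le\dots\le d_{s,S}$.
> 2. Return an $x^s$ that minimizes $T_s=\max_{j\ge2}d_{s,j}/\sigma_j$.
>
> **Unknown profile** (input $\alpha$).
> 1. Set $\rho=\alpha\sqrt M/(4S)$.
> 2. Return an $x^s$ that maximizes $N_s=\prod_{r\ne s}\max\{1,\rho/\|x^r-x^s\|\}$.

The first version asks whose neighborhood looks like that of the best worker. The second gives a worker credit for every close neighbor.

## 6 Error Analysis

### 6.1 Known Profile Scenario

For $1\le k\le S/2$ and $\lambda>0$, define

$$\Pi_k=\prod_{j=2}^k\frac{\sigma_j}{\sigma_{k+j}},\qquad \Phi_\lambda=\max_{1\le k\le S/2}\left[\lambda^k\,\Pi_k\exp\Big(-\frac{\alpha^2}{\lambda\sigma_{k+1}^2}\Big)\right]^M,$$

with $\Pi_1=1$.

**Theorem 1.** There is an absolute constant $C$ such that, with $\Lambda=CS^2$, all $S\ge2$, $M\ge1$, $\boldsymbol\sigma$ and $\alpha$ satisfy

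$$\Phi_{1/\Lambda}\le\mathcal E(\boldsymbol\sigma,\alpha)\le\Phi_\Lambda.$$

The known-profile version of Ariadne achieves the upper bound for all $\alpha$ simultaneously.

*Proof.* We take $C=8e^{26}$, with no attempt to optimize it.

*Lower bound.* Fix $k\le S/2$. Let $\boldsymbol\delta=\boldsymbol\sigma$, and obtain $\boldsymbol\delta'$ by exchanging entries $j$ and $k+j$ for each $j\le k$. Apply Lemma 1 with $G=\{1,\dots,k\}$, $H=\{k+1,\dots,2k\}$, $g=1$, $h=k+1$ and $\tau=\sigma_{k+1}$. Then $q=q'=\Pi_k$, so

$$\mathcal E\ge\tfrac12(\kappa\Pi_k)^M\ge\big[\Lambda^{-k}\Pi_ke^{-\Lambda\alpha^2/\sigma_{k+1}^2}\big]^M.$$

*Upper bound.* Translate and relabel so that $\mu=0$ and $\boldsymbol\delta=\boldsymbol\sigma$. Put $\zeta=\max_s\|Z_s\|$. For $i\le j$ we have $\|x^i-x^1\|\le2\zeta\sigma_j$, and hence $T_1\le2\zeta$. Let $i_1$ be the selected worker, and let $i_2,i_3,\dots$ be the others in order of distance from her. Then

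$$\|x^{i_j}-x^{i_1}\|\le2\zeta\sigma_j\quad\text{for all }j. \tag{3}$$

Suppose that $L=\|x^{i_1}\|\ge\alpha\sqrt M$. Let $k$ be the number of indices $j$ with $3\zeta\sigma_j<L$, or let $k=1$ if there is none. If there is such an index, then (3) gives $\|x^{i_j}\|>\zeta\sigma_k$ for every $j\le k$. The workers $1,\dots,k$ lie within $\zeta\sigma_k$ of the origin, so $i_1,\dots,i_k$ all exceed $k$. In either case $2k\le S$, and

$$\zeta^2\ge z_k:=\frac{M\alpha^2}{9\sigma_{k+1}^2}.$$

For $k\ge2$ and a tuple $I=(i_1,\dots,i_k)$ of distinct indices greater than $k$, define

$$Q_I=\frac1{32(k-1)}\sum_{j=2}^k\frac{\|x^{i_j}-x^{i_1}\|^2}{\sigma_j^2}.$$

For $k=1$, use a single term with $Q_I=0$. By (3), the tuple found above has $Q_I\le\zeta^2/8$, so $\zeta^2/4\ge z_k/8+Q_I$. The indicator of an error is therefore at most

$$\sum_{k\le S/2}\ \sum_I\ \sum_s\exp\Big(\frac{\|Z_s\|^2}4-\frac{z_k}8-Q_I\Big). \tag{4}$$

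Multiplying the density of $Z_s$ by $e^{\|Z_s\|^2/4}$ doubles its variance and multiplies its mass by $2^{M/2}$. After this change, the reports are still independent, and the density of each $x^i$ is still at most $(2\pi\sigma_i^2)^{-M/2}$.

We bound the expectation of $e^{-Q_I}$ under the new law. Use the variables $y=x^{i_1}$ and $u_j=x^{i_j}-x^{i_1}$ for $j\ge2$. Replace the density of every worker in $I$ by its upper bound, except for the worker with the smallest index. Her density integrates to one over $y$. The other $k-1$ indices are distinct and at least $k+2$. Integrating over the $u_j$ therefore gives at most

$$\prod_{j=2}^k\frac{\big(32\pi(k-1)\sigma_j^2\big)^{M/2}}{\big(2\pi\sigma_{k+j}^2\big)^{M/2}}\le(8S)^{M(k-1)/2}\,\Pi_k^M.$$

For each $k$ there are at most $S^{k+1}$ pairs $(I,s)$. The expectation of (4) is thus at most

$$\sum_{k\le S/2}S^{k+1}2^{M/2}(8S)^{M(k-1)/2}\Pi_k^Me^{-z_k/8}\le\sum_{k\le S/2}2^{-k}\Big[(6S^2)^k\Pi_ke^{-\alpha^2/(72\sigma_{k+1}^2)}\Big]^M\le\Phi_\Lambda.\qquad∎$$

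The $k$th term of $\Phi$ describes one way to fail. The workers ranked $k+1,\dots,2k$ imitate the best $k$ workers at a wrong location. The product is the probability of the imitation, and the Gaussian factor is the price of placing it far enough from the truth.

**Corollary 1.** Let $a$ have $k$ accurate workers. If $2k\le S$, then $\mathcal E=\Theta(\varepsilon^{E(a)})$, where

$$E(a)=M\sum_{j=2}^k\big(a_{(j)}-a_{(k+j)}\big).$$

If $2k>S$, then $\mathcal E\le\exp(-\Omega(\varepsilon^{-2a_{(k)}}))$, and we set $E(a)=\infty$.

*Proof.* If $k=0$, the first term of $\Phi_{1/\Lambda}$ is bounded away from zero, as required. Let $k\ge1$. Every term of $\Phi_\Lambda$ with index $j<k$ is at most $\exp(-\Omega(\varepsilon^{-2a_{(k)}}))$, because $\sigma_{j+1}\le\sigma_k$. If $2k>S$, there are no other terms.

If $2k\le S$, then $\sigma_{k+1}\ge\alpha$, so the $k$th term of both bounds has order $\Pi_k^M=\varepsilon^{E(a)}$. Later terms have no larger order, since

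$$\frac{\Pi_{j+1}}{\Pi_j}=\frac{\sigma_{j+1}\sigma_{j+2}}{\sigma_{2j+1}\sigma_{2j+2}}\le1.\qquad∎$$

Thus the optimal error probability decays faster than every power of $\varepsilon$ exactly when accurate workers form a strict majority. Otherwise, effort helps at ranks $2,\dots,k$ and hurts at ranks $k+2,\dots,2k$, with power $M$ in both cases. The remaining noise levels do not enter the exponent.

### 6.2 Unknown Profile Scenario

The next bound requires no knowledge of the noise levels.

**Theorem 2.** For any profile, let

$$\Gamma=M\sum_{j=2}^S\log_+\frac{\alpha}{8S^{3/2}\sigma_j}.$$

The unknown-profile version of Ariadne has error probability at most $S\exp(-\Gamma+2\sqrt\Gamma)$. In particular, if $a$ has $k$ accurate workers, its exponent at $a$ is at least

$$E_0(a)=M\sum_{j=2}^ka_{(j)}.$$

*Proof.* The bound is trivial for $\Gamma\le1$, so assume $\Gamma>1$. Again take $\mu=0$ and $\boldsymbol\delta=\boldsymbol\sigma$. Put

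$$L=\alpha\sqrt M,\qquad J=\{r\ge2:8S^{3/2}\sigma_r<\alpha\},\qquad n=|J|,\qquad Y=\sqrt{2M}+\|Z_1\|.$$

Fix $\beta\in(0,M)$, and let $\theta=\beta/(M-\beta)$. The even moments of a Gaussian norm give $(\mathbb E\|Z_s\|^p)^{1/p}\le\sqrt{M+p}$ for every $p>0$.

An error requires a worker $i$ with $\|x^i\|\ge L$ and $N_i\ge N_1$. We claim that, for each $i$, this has probability at most

$$e^\theta\,\mathbb E[Y^{\beta n}]\prod_{r\in J}(\sigma_r/\rho)^\beta. \tag{5}$$

For $i=1$, this is Markov's inequality for $\|x^1\|^{\beta n}$, since $\sigma_1\le\sigma_r$ and $\rho\le L$.

Let $i\ne1$. The factor shared by $N_i$ and $N_1$ cancels, so $N_i/N_1=\prod_{r\ne1,i}U_rV_r$, where

$$U_r=\min\{1,\|x^r-x^1\|/\rho\},\qquad V_r=\max\{1,\rho/\|x^r-x^i\|\}.$$

Condition on $x^1$ and on $x^i$ with $\|x^i\|\ge L$. The factors are then independent. Since $U_r\le1\le V_r$, we have $(U_rV_r)^\beta\le U_r^\beta+(V_r^\beta-1)$.

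The term $V_r^\beta-1$ vanishes outside the ball of radius $\rho$ about $x^i$, and its average over that ball is $\theta$. The ball has volume at most $(2\pi e\rho^2/M)^{M/2}$, and its points have norm at least $L/2$. With $y=\alpha/\sigma_r$, it follows that

$$\mathbb E[V_r^\beta-1]\le\theta\left[\frac{\sqrt e\,y\,e^{-y^2/8}}{4S}\right]^M\le\frac\theta S\min\{1,2/y\}^\beta.$$

The last step uses $ye^{-y^2/8}\le2/\sqrt e$ and $y^2e^{-y^2/8}\le8/e$.

Jensen's and Minkowski's inequalities give $\mathbb E U_r^\beta\le(\sigma_rY/\rho)^\beta$. Also $2/y\le\sigma_rY/\rho$. Consequently,

$$\mathbb E(U_rV_r)^\beta\le(1+\theta/S)\min\{1,\sigma_rY/\rho\}^\beta.$$

Worker $i$ herself satisfies

$$\Pr(\|x^i\|\ge L)\le\min\{1,\sigma_i\sqrt{2M}/L\}^\beta\le\min\{1,\sigma_iY/\rho\}^\beta.$$

Apply Markov's inequality to $(N_i/N_1)^\beta$. In each minimum keep $\sigma_rY/\rho$ for the workers in $J$, and keep $1$ for the others. Averaging over $x^i$ and then $x^1$ proves (5).

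Finally,

$$(\mathbb EY^{\beta n})^{1/(\beta n)}\le\sqrt{2M}+\sqrt{M+Mn}\le2\sqrt{MS}.$$

Hence (5) is at most $\exp(\theta-\beta\Gamma/M)$. Choose $\beta=M(1-\Gamma^{-1/2})$, so that $\theta=\sqrt\Gamma-1$, and sum over $i$. The claim about exponents follows from $\Gamma=E_0(a)\log(1/\varepsilon)+O(1)$. ∎

If $2k\le S$ and all poor workers have noise level $\alpha$, then $E_0(a)=E(a)$. Knowing the profile then gives no advantage in the exponent.

It also follows that, for $2k\le S$, $E_0$ is the best exponent of any symmetric bound that is nondecreasing in the noise levels, as (1) is. Such a bound cannot increase when the poor workers' noise is lowered to $\alpha$, and at the resulting profile it must be at least $\mathcal E=\Theta(\varepsilon^{E_0(a)})$.

When accurate workers form a majority, $E$ is infinite but $E_0$ is finite. The next theorem shows that a single aggregator cannot close this gap while remaining able to follow an accurate pair.

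**Theorem 3.** Let $\gamma\in(0,1]$. Suppose that, for every $b>0$, an aggregator $A$ has exponent at least $\gamma Mb$ whenever two workers have $a_s=b$ and all others have $a_s=0$. Let $a$ have $k$ accurate workers, where $2\le k\le S-2$, and let $a_s=0$ for the rest. Then the exponent of $A$ at $a$ is at most $E_0(a)/\gamma$.

*Proof.* Let $\boldsymbol\delta$ be the profile described by $a$. Let $G$ be its accurate workers, and let $H$ consist of two other workers. Fix $b>E_0(a)/(\gamma M)$. Let $\boldsymbol\delta'$ equal $\alpha\varepsilon^b$ on $H$ and $\alpha$ elsewhere. Lemma 1 with $\tau=\alpha$ gives

$$\frac{\mathrm{err}_A(\boldsymbol\delta)}{\varepsilon^{Mb}}+\frac{\mathrm{err}_A(\boldsymbol\delta')}{\varepsilon^{E_0(a)}}\ge\kappa^M,$$

where $\kappa$ does not depend on $\varepsilon$. The second term tends to zero by hypothesis. Hence $\mathrm{err}_A(\boldsymbol\delta)=\Omega(\varepsilon^{Mb})$. Now let $b$ decrease to $E_0(a)/(\gamma M)$. ∎

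### 6.3 Summary of Error Analysis

With a known profile, the optimal exponent is $E$. With an unknown profile, Ariadne guarantees $E_0$ and satisfies the hypothesis of Theorem 3 with $\gamma=1$. No aggregator that matches it on accurate pairs can therefore beat it on any profile covered by that theorem. By comparison, bound (1) exceeds one as soon as two participants are poor.

## 7 Evaluation of Maximum Effort

We now compare maximum effort with other effort profiles. The comparison is analytical and uses no simulations.

### 7.1 The Optimal Effort Profile

**Corollary 2.** Fix the participants, and suppose that worker $s$ can attain any $a_s\in[a_s^-,a_s^+]$, where $a_s^+$ is maximum effort. Then $E(a)$ is maximized by taking $a_s=a_s^+$ if $a_s^+>0$, and $a_s=a_s^-$ otherwise.

*Proof.* When it is finite, $E(a)/M$ is a sum of two parts. The first is the sum of the positive entries of $a$, omitting the largest. The second is the sum of the second through $k$th smallest values of $|a_s|$ among poor workers.

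Raising a positive entry or lowering a nonpositive entry decreases neither part. Suppose instead that a poor worker becomes accurate. Either $E$ becomes infinite, or the first part does not decrease, the order statistics of the remaining poor workers do not decrease, and the second part loses no term. These three moves lead from any feasible vector to the stated one. ∎

The four-worker example in Section 1 shows that the gain over maximum effort can be any power of $\varepsilon$. It remains to show that a gain survives averaging over private types and can be obtained in equilibrium.

### 7.2 Game Settings

Let $S=4$ and $\alpha=1$, fix any $M\ge1$, and put $\eta=\varepsilon^{3M}$.

- With probability $1-\eta$, a worker's type $\underline\delta_s$ is uniform on $[\varepsilon^2,2\varepsilon^2]$, and we call her accurate.
- With probability $\eta$, it is uniform on $[1,2]$, and we call her poor.
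- Every worker has $\overline\delta_s=1/\varepsilon$ and the linear cost $1-\varepsilon\delta_s$, which vanishes at minimum effort.

Payments are nonnegative, as Definition 1 of [1] requires. Error probabilities are now averaged over the types.

Our mechanism gives each participant $s$ a uniformly random reference participant $r\ne s$, as Theseus does. It pays

$$p_s=b_0\exp\Big(-\frac{\|x^s-x^r\|^2}{2\varepsilon^4}\Big),\qquad b_0=2\cdot14^{M/2+1}. \tag{6}$$

It pays nothing if there is no reference participant.

### 7.3 Results

**Theorem 4.** In this game, the following hold for all sufficiently small $\varepsilon$, with constants depending only on $M$.

1. Take any nonnegative payment mechanism, with any budget, and any BNE in which all participants exert maximum effort. Every aggregator has error probability $\Omega(\varepsilon^{8M})$, even when the truth is uniform on $[-9,9]^M$.
2. Mechanism (6) has a BNE in which accurate workers exert maximum effort and poor workers exert minimum effort. At this BNE, returning a member of the closest pair of reports has error probability $O(\varepsilon^{9M})$ for every truth.

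*Proof.* *Part 1.* Minimum effort is free and payments are nonnegative, so no type drops out. Consider a type profile $\boldsymbol\delta$ in which workers 1 and 2 are accurate and workers 3 and 4 are poor. Obtain $\boldsymbol\delta'$ by exchanging the types of workers 1 and 3, and of workers 2 and 4. The two profiles have equal prior density.

Apply Lemma 1 with $G=\{1,2\}$, $H=\{3,4\}$, $\tau=1$ and $R=9$. Here $q=q'\ge\varepsilon^2/4$, so

$$\mathrm{err}^9_A(\boldsymbol\delta)+\mathrm{err}^9_A(\boldsymbol\delta')\ge(\kappa\varepsilon^2/4)^M.$$

The profiles $\boldsymbol\delta$ of this form have total probability $\eta^2(1-\eta)^2$. Integrating over them gives $\Omega(\eta^2\varepsilon^{2M})=\Omega(\varepsilon^{8M})$.

*Part 2.* Suppose that the other workers follow the stated strategies. A worker who chooses $\delta$ has expected payment

$$P(\delta)=b_0\,\mathbb E\Big[\Big(1+\frac{\delta^2+\delta_r^2}{\varepsilon^4}\Big)^{-M/2}\Big].$$

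This function is positive and decreasing, with

$$-P'(\delta)=\frac{b_0M\delta}{\varepsilon^4}\,\mathbb E\Big[\Big(1+\frac{\delta^2+\delta_r^2}{\varepsilon^4}\Big)^{-M/2-1}\Big].$$

For $\delta\ge1$, we have $-P'(\delta)\le b_0M\varepsilon^{2M}<\varepsilon$. A poor worker's utility therefore increases with $\delta$, and she chooses minimum effort.

For $\delta\in[\varepsilon^2,3\varepsilon^2]$, the reference worker has $\delta_r\le2\varepsilon^2$ with probability at least $1/2$. Hence $-P'(\delta)\ge\varepsilon^{-2}>\varepsilon$, and an accurate worker loses from any deviation within this interval. A deviation beyond it loses at least $P(2\varepsilon^2)-P(3\varepsilon^2)\ge1$ in payment and saves less than $1$ in cost. She therefore chooses maximum effort. Every type can secure $P(1/\varepsilon)>0$, so all participate, and the strategies form a BNE.

We now bound the error. Three or more workers are poor with probability at most $4\eta^3$. Otherwise, let $\zeta$ be the largest $\|Z_s\|$ among the accurate workers. The closest pair is at distance at most $4\varepsilon^2\zeta$. If it contains an accurate worker, both its members lie within $6\varepsilon^2\zeta$ of the truth. An error of this kind has probability $e^{-\Omega(\varepsilon^{-4})}$.

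In the remaining case exactly two workers are poor, which has probability at most $6\eta^2$, and they form the closest pair. The difference of their reports is independent of $\zeta$ and has density $O(\varepsilon^M)$. Its norm is therefore at most $4\varepsilon^2\zeta$ with probability $O(\varepsilon^{3M})$. The total error probability is $O(\eta^3+\eta^2\varepsilon^{3M})=O(\varepsilon^{9M})$. ∎

The two error probabilities differ by a factor $\Omega(\varepsilon^{-M})$, although the payments in (6) are bounded independently of $\varepsilon$.

The example relies on the platform being unable to exclude poor types. The quadratic payments of Theseus can be negative, and this lets it exclude them by setting a low participation threshold. When its threshold admits all types, the proof of Part 1 applies to Theseus as well.

## 8 Conclusion

For independent Gaussian workers, we characterized the optimal error probability of truth discovery up to a parameter polynomial in $S$, and found its exact exponent for fixed $S$ and $M$. Without an accurate majority, it is a product of ratios of noise levels, and it can increase when poor workers try harder. A mechanism that seeks very small error probabilities should therefore choose its participation threshold in view of the accuracy target. For workers who cannot reach the target and cannot be excluded, maximum effort can be the wrong goal.

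Our constants are large, so the results describe orders of magnitude rather than numerical performance. Removing the polynomial dependence on $S$, and finding the best exponent attainable under a given budget, remain open.
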